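# A Short Proof of the Minimax Rate for Pairwise Comparisons in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ items have unknown positive weights, and each edge of a fixed graph on the items carries $k$ independent Bradley-Terry-Luce comparisons. Hendrickx, Olshevsky and Saligrama determined, up to absolute constants, the smallest error with which the weights can be recovered for large $k$, and showed that weighted least squares attains it.

We give a short, self-contained proof in which both bounds come from one Taylor expansion. The upper bound follows by computing the variance of the linear term. The lower bound follows by integrating the same term by parts and completing a square. The argument uses no concentration inequality, electrical network, divergence estimate or limit theorem, and it shows that both constants are asymptotically equal to one.

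## 1. Introduction

Match results and choices between products carry information about quality only through comparisons. The Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952; Luce, 1959) describes such data by positive weights $w_1,\dots,w_n$, with $i$ beating $j$ with probability
$$p_{ij}=\frac{w_i}{w_i+w_j}.$$
We fix a connected graph $G=(\{1,\dots,n\},E)$ with $n\ge2$ and observe $k$ comparisons on each edge, all independent. The data depend only on the direction of $w$, so an estimate $\hat W$ is judged by $\sin^2(\hat W,w)$, the squared sine of its angle with $w$. We write $b$ for an upper bound on $\max_{i,j}w_i/w_j$.

The best achievable error for large $k$ was found in (Hendrickx *et al.*, 2020). The purpose of this paper is to derive that result from elementary calculus.

### 1.1. Previous work

Error bounds in terms of the spectrum of $G$ were given in (Negahban *et al.*, 2016; Shah *et al.*, 2016), and bounds in terms of effective resistance in (Hendrickx *et al.*, 2019). The remaining gap was closed in (Hendrickx *et al.*, 2020) by an analysis of the Weighted Least Squares Method (WLSM). Our comments on that paper refer to its review version and the accompanying supplement.

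The upper bound there rests on fifteen auxiliary statements. It splits the error into three parts and controls them with tail inequalities, Thomson's principle, Foster's identity and the derivative of the pseudoinverse. The tails are then integrated. The lower bound is a separate argument, using a hypercube of alternatives and estimates of Kullback-Leibler divergences.

Later work on general graphs (Chen, 2023; Han *et al.*, 2026; Yang & Ma, 2026) gives high-probability entrywise bounds for the maximum likelihood or spectral estimator. These have explicit sample-size conditions, but they lose logarithmic factors and factors depending on the weight ratios. We know of no later proof of the theorem considered here.

A proof could also be assembled from classical statistics. The WLSM is the minimum logit chi-square estimator (Berkson, 1955; see Beaver, 1977, for paired comparisons). Its asymptotic efficiency is classical, and its mean squared error was expanded in (Amemiya, 1980). For the lower bound one could invoke the Hájek-Le Cam local asymptotic minimax theorem (Van der Vaart, 2000, Section 8.7), which moves the difficulty into the theory of limit experiments.

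The most elementary substitute we know for that theorem, and the closest relative of our argument, is the multivariate van Trees inequality (Gill & Levit, 1995; Gassiat & Stoltz, 2024). It was applied to the BTL model on random graphs in (Gao *et al.*, 2023). On that route one integrates by parts, computes the information matrix of the prior and the data, takes a Schur complement, and passes to a limit in the inverse matrix. The result must then be matched with the risk of the estimator. We keep the integration by parts and replace the other steps by completing a square.

### 1.2. Our contribution

Let $L$ be the Laplacian of $G$ with edge weights $p_{ij}(1-p_{ij})$, and put
$$J=\operatorname{diag}(w)^{-1}L\operatorname{diag}(w)^{-1},\qquad \tau(w)=\frac{\operatorname{Tr}(J^\dagger)}{\|w\|_2^2}>0,\tag{1}$$
where $\dagger$ denotes the Moore-Penrose pseudoinverse. Throughout, $K$ denotes a positive constant that depends only on $G$ and $b$ and may change from line to line.

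**Theorem 1.** *The WLSM runs in polynomial time, and for every $k\ge1$ its output $\hat W$ satisfies*
$$\left|\,\mathbb E_w\sin^2(\hat W,w)-\frac{\tau(w)}{k}\right|\le\frac{K}{k^{3/2}}.\tag{2}$$

**Theorem 2.** *Let $k\ge1$ and $0<r\le1$. Let $\tilde W\in\mathbb R^n\setminus\{0\}$ be any estimator, possibly randomized, computed from the comparisons. There is a weight vector $w'$ with $\|\log w'-\log w\|_\infty\le r$ such that*
$$\mathbb E_{w'}\sin^2(\tilde W,w')\ \ge\ \mathbb E_{w'}\sin^2(\hat W,w')-\frac{K}{(kr)^2},\tag{3}$$
*and consequently*
$$\mathbb E_{w'}\sin^2(\tilde W,w')\ \ge\ \frac1k\left[\tau(w)-K\left(r+\frac1{\sqrt k}+\frac1{kr^2}\right)\right].\tag{4}$$

These statements contain the two main theorems of (Hendrickx *et al.*, 2020), with absolute constants. For large $k$, Eq. (2) gives the upper bound $2\tau(w)/k$. Taking $r=h/\sqrt k$ with $h^2=4K/\tau(w)$ in Eq. (4) gives the lower bound $\tau(w)/(2k)$ for large $k$. As in the original, this is a local minimax bound with alternatives at distance of order $k^{-1/2}$. Some neighborhood is necessary, since the constant estimator $\tilde W=w$ makes no error at $w$.

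The theorems also give the exact constant. Whenever $r\to0$ and $kr^2\to\infty$, the minimax risk over the neighborhood of radius $r$ is $(1+o(1))\,\tau(w)/k$.

One point of notation needs correcting. Both proofs in (Hendrickx *et al.*, 2020) arrive at the matrix $J$, and in their last step identify it with the Laplacian $L_\gamma$ having edge weights $\gamma_{ij}=(w_i+w_j)^{-2}$. The theorems there are stated in terms of $L_\gamma$. The two matrices agree off the diagonal but in general not on it. Section 3 shows that $L_\gamma$ must be read as $J$ if the constants are to be absolute.

### 1.3. Remainder of this paper

Section 2 recalls the algorithm and explains the idea of the proof. Section 3 compares $J$ with $L_\gamma$ and treats individual weights, and Section 4 concludes. The proofs of the two theorems follow the references.

## 2. Our approach

Orient the edges arbitrarily, and let $M$ be the $n\times|E|$ matrix whose column for $(i,j)$ is $e_i-e_j$. Let $F_{ij}$ be the fraction of the comparisons on this edge won by $i$. We stack the $F_{ij}$ and $p_{ij}$ into vectors $F$ and $p$. For $x\in(0,1)^E$ define
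$$\ell(x)_e=\log\frac{x_e}{1-x_e},\qquad C(x)=\operatorname{diag}\big(x_e(1-x_e)\big),\qquad L(x)=MC(x)M^\top.$$
Thus $L=L(p)$, and with $\theta=\log w$ the model reads $\ell(p)=M^\top\theta$.

The WLSM solves an empirical version of this linear system. The weighted sum of squares
$$\sum_{(i,j)\in E}x_{ij}(1-x_{ij})\big(\ell(x)_{ij}-z_i+z_j\big)^2$$
is minimized by
$$z(x)=L(x)^\dagger MC(x)\ell(x).\tag{5}$$

**Algorithm 1** (WLSM; Hendrickx *et al.*, 2020).

1. Form $\bar F$ from $F$ by replacing each entry $0$ by $1/(2k)$ and each entry $1$ by $1-1/(2k)$.
2. Output $\hat W=\exp z(\bar F)$, with the exponential taken entrywise.

This is the estimator in Eq. (15) of that paper, which is the one analyzed there. The objective displayed in its Eq. (13) has an extra square root on the weights, which its normal equations and proofs do not use.

### 2.1. Running time

The algorithm solves one Laplacian linear system, so it takes polynomial time. As its authors note, the solver of (Spielman & Teng, 2014) approximates the solution in nearly linear time.

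### 2.2. Main idea of the proof

We represent a direction by its rank-one projector. The squared sine then becomes a squared Euclidean distance between bounded matrices, and no normalization of $\hat W$ has to be chosen. We show that in this representation the error of the WLSM is
$$Z=A\,M(F-p)+O(\|F-p\|^2)$$
for a deterministic linear map $A$. The estimated edge weights do not affect the linear term, because they multiply a residual that vanishes at $F=p$. Since $Z$ is bounded, the expansion holds for every outcome and rare events need no analysis. This use of boundedness goes back to (Cramér, 1946, Section 27.7).

The vector $M(F-p)$ has covariance $L/k$, which gives Theorem 1. It is also $1/k$ times the gradient of the log-likelihood. Under a smooth prior of width $r$, integration by parts therefore shows that the mean of $Z$ given the data is of order $1/(kr)$. A competing estimator can only add a function of the data to $Z$, and the best it can do is cancel this conditional mean. Its gain is of order at most $1/(kr)^2$, which is Theorem 2.

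The principle that efficient estimators are nearly Bayes is classical (Van der Vaart, 2000, Chapter 10). The same completion of a square underlies Brown's identity in the Gaussian model (Brown, 1971), and posterior means in exponential families are computed by parts in (Diaconis & Ylvisaker, 1979). Our simplification comes from applying these ideas directly to the WLSM, so that the expansion needed for the upper bound also proves the lower bound.

## 3. An Example and a Conjecture

Nothing in this section is used in the proofs.

**The matrices $J$ and $L_\gamma$.** Take the path on three nodes with $w=(1,t,1)$. Then
$$(1+t)^2J=\begin{pmatrix}t&-1&0\\-1&2/t&-1\\0&-1&t\end{pmatrix},\qquad (1+t)^2L_\gamma=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}.$$
The eigenvalues are $0,\,t,\,t+2/t$ and $0,\,1,\,3$ respectively, so
$$\frac{\operatorname{Tr}(J^\dagger)}{\operatorname{Tr}(L_\gamma^\dagger)}=\frac34\left(\frac1t+\frac{t}{t^2+2}\right).$$
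This ratio tends to infinity as $t\to0$ and to zero as $t\to\infty$. By Theorems 1 and 2, neither the upper nor the lower local minimax bound can hold with an absolute constant if $L_\gamma$ is taken literally.

The literal versions do follow from ours up to a factor $b^2$. Scale $w$ so that $1\le w_i\le b$. For $x=\operatorname{diag}(w)y$,
$$\frac{x^\top Jx}{x^\top x}=\frac{\sum_{(i,j)\in E}\gamma_{ij}w_iw_j(y_i-y_j)^2}{\sum_iw_i^2y_i^2},$$
which is within a factor $b^2$ of $y^\top L_\gamma y/y^\top y$. By the Courant-Fischer formula the same holds for corresponding eigenvalues, and hence for the two traces.

**Individual weights.** Section 3 of (Hendrickx *et al.*, 2020) conjectures that the WLSM is also optimal for each normalized weight separately. The proofs of Lemma 3, Lemma 5 and Eq. (3) below use only that the target $\psi(\theta)$ is smooth, bounded, and unchanged by adding a constant to all coordinates of $\theta$. They therefore apply to $\psi(\theta)=w_i/\|w\|_1$ under squared error.

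It follows that $\hat W_i/\|\hat W\|_1$ has mean squared error $\nabla\psi^\top L^\dagger\nabla\psi/k+O(k^{-3/2})$, and that no estimator improves on it by more than $K/(kr)^2$ throughout a neighborhood of radius $r$. This confirms the conjecture, for this normalization, in the local asymptotic sense.

## 4. Conclusions

The minimax rate for the BTL model on a fixed graph, with its exact constant, follows from one fact: the error of the WLSM is linear in the gradient of the log-likelihood, up to a quadratic remainder.

Our constant $K$ comes from compactness. Like the original theorem statements, ours do not say how large $k$ must be for the leading term to dominate, although the longer original proof tracks more of this dependence. We have not attempted to find the sharp threshold.

## A. Proof of Theorem 1

### A.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and regard $n\times n$ matrices as vectors in $\mathbb R^{n^2}$. For $v\ne0$ let
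$$\Psi(v)=\frac{vv^\top}{\sqrt2\,\|v\|^2},\qquad\text{so that}\qquad\|\Psi(v)-\Psi(v')\|^2=1-\cos^2(v,v')=\sin^2(v,v').\tag{6}$$
The map $\psi(\theta)=\Psi(e^\theta)$ is smooth, bounded, and unchanged by adding a multiple of the all-ones vector $\mathbf 1$ to $\theta$.

Since $G$ is connected, $L(x)$ has kernel $\operatorname{span}\{\mathbf 1\}$ for every $x\in(0,1)^E$. Hence
$$L(x)^\dagger=\big(L(x)+\mathbf 1\mathbf 1^\top/n\big)^{-1}-\mathbf 1\mathbf 1^\top/n$$
is smooth in $x$. Regarding $p$ as a function of $\theta$ and writing $\psi'$ for the Jacobian, we define
$$Z=\Psi(\hat W)-\psi(\theta),\qquad A(\theta)=\psi'(\theta)L(p)^\dagger.$$
Then $A$ is smooth, and $\|Z\|^2=\sin^2(\hat W,e^\theta)$.

Both theorems are invariant under scaling $w$, so we may assume $\log w\in[0,\log b]^n$. We prove Theorem 1 uniformly for $w=e^\theta$ with $\theta$ in the larger cube
$$\Theta=[-1,\,1+\log b]^n,$$
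which contains the neighborhoods appearing in Theorem 2.

### A.2. Decomposing the error

**Lemma 3.** *For all $\theta\in\Theta$ and $k\ge1$,*
$$Z=A(\theta)M(F-p)+\Delta,\qquad\text{where}\quad\mathbb E\|\Delta\|^2\le K/k^2.$$

*Proof.* Let $\Phi(x)=\psi(z(x))$. This function is smooth on $(0,1)^E$ and depends on neither $\theta$ nor $k$. Because $\ell(p)=M^\top\theta$, the vector $L(x)^\dagger MC(x)\ell(p)=L(x)^\dagger L(x)\theta$ differs from $\theta$ by a multiple of $\mathbf 1$. So Eq. (5) gives
$$\Phi(x)=\psi\Big(\theta+L(x)^\dagger MC(x)\,\big[\ell(x)-\ell(p)\big]\Big).$$
At $x=p$ the square bracket vanishes and has Jacobian $C(p)^{-1}$. Therefore
$$\Phi(p)=\psi(\theta),\qquad\Phi'(p)=\psi'(\theta)L(p)^\dagger M=A(\theta)M.$$

We claim that $\|\Delta\|\le K\|F-p\|^2$ for every outcome. Choose $\eta>0$ so that $p\in[2\eta,1-2\eta]^E$ for all $\theta\in\Theta$. If $\|F-p\|\le\eta$, then $\bar F=F$ and $Z=\Phi(F)-\Phi(p)$, so the claim is Taylor's theorem on the compact convex set $[\eta,1-\eta]^E$. If $\|F-p\|>\eta$, then boundedness of $Z$, $A(\theta)$ and $F-p$ gives $\|\Delta\|\le K\le K\eta^{-2}\|F-p\|^2$.

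Finally, $k(F_e-p_e)$ is a sum of $k$ independent centered variables bounded by one, so its fourth moment is at most $k+3k(k-1)\le3k^2$. Hence $\mathbb E\|F-p\|^4\le3|E|^2/k^2$, and the lemma follows. $\square$

### A.3. Analyzing the linear term

**Lemma 4.** *With $w=e^\theta$, we have $\mathbb E\|A(\theta)M(F-p)\|^2=\tau(w)/k$. Moreover, $\tau$ is smooth.*

*Proof.* Put $D=\operatorname{diag}(w)$, $u=w/\|w\|$ and $P=I-uu^\top$. When $\theta$ moves in a direction $\xi$, the derivative of $u$ is $v=PD\xi/\|w\|$, which is orthogonal to $u$. Thus $\psi'(\theta)\xi=(uv^\top+vu^\top)/\sqrt2$ has norm $\|v\|$.

Take $\xi=L^\dagger M(F-p)$. Since $F$ has mean $p$ and covariance $C(p)/k$, this vector has mean zero and covariance $L^\dagger LL^\dagger/k=L^\dagger/k$. It follows that
$$\mathbb E\|A(\theta)M(F-p)\|^2=\frac{\operatorname{Tr}(PDL^\dagger DP)}{k\|w\|^2}.$$
The symmetric matrix $J=D^{-1}LD^{-1}$ has kernel $\operatorname{span}\{w\}$, so $JP=J$, $J^\dagger P=J^\dagger$ and $J^\dagger J=P$. The columns of $DP$ are orthogonal to $\mathbf 1$, so
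$$J\,(PDL^\dagger DP)=D^{-1}LL^\dagger DP=P.$$
Multiplying on the left by $J^\dagger$ gives $PDL^\dagger DP=J^\dagger$. This proves the formula and shows that $\tau$ is smooth. $\square$

*Proof of Theorem 1.* The running time was addressed in Section 2.1. Expand $\|Z\|^2$ using Lemma 3. By Lemma 4 and the Cauchy-Schwarz inequality,
$$\left|\,\mathbb E\|Z\|^2-\frac{\tau(w)}k\right|\le2\sqrt{\frac{\tau(w)}k\,\mathbb E\|\Delta\|^2}+\mathbb E\|\Delta\|^2\le\frac K{k^{3/2}}.\qquad\square$$

## B. Proof of Theorem 2

Let $\theta^0=\log w$ and $Q=\theta^0+[-r,r]^n\subseteq\Theta$. We draw $\theta$ from the density customary in van Trees arguments,
$$q(\theta)=\prod_{i=1}^n\frac1r\cos^2\frac{\pi(\theta_i-\theta_i^0)}{2r},\qquad\theta\in Q.$$
It vanishes on the boundary of $Q$, and
$$\int_Q\|\nabla\log q\|^2\,q\,d\theta=\frac{n\pi^2}{r^3}\int_{-r}^r\sin^2\frac{\pi s}{2r}\,ds=\frac{n\pi^2}{r^2}.\tag{7}$$

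Given $\theta$, let $X$ be the list of comparison outcomes under the weights $e^\theta$. It takes finitely many values, and its probability $f_\theta(X)$ satisfies
$$\log f_\theta(X)=k\sum_{(i,j)\in E}\Big[F_{ij}\theta_i+(1-F_{ij})\theta_j-\log(e^{\theta_i}+e^{\theta_j})\Big].$$
Differentiating,
$$\nabla_\theta\log f_\theta(X)=kM(F-p).\tag{8}$$
Below, $\mathbb E$ without a subscript averages over $\theta$, $X$ and any randomization in the estimator.

**Lemma 5.** *The conditional mean $m(X)=\mathbb E[Z\mid X]$ satisfies $\mathbb E\|m(X)\|^2\le K/(kr)^2$.*

*Proof.* Let $A_i$ be the $i$th column of $A$. Since $q$ vanishes on the boundary of $Q$, for every value of $X$ we have
$$\sum_{i=1}^n\int_Q\frac{\partial}{\partial\theta_i}\Big(A_i(\theta)\,q(\theta)\,f_\theta(X)\Big)\,d\theta=0.$$
Apply the product rule and Eq. (8), and divide by $\int_Qq(\theta)f_\theta(X)\,d\theta$. The result is
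$$\mathbb E\big[\,B+kAM(F-p)\mid X\,\big]=0,\qquad\text{where}\quad B=\sum_{i=1}^n\frac{\partial A_i}{\partial\theta_i}+A\nabla\log q.$$
By Lemma 3, this says that $m(X)=\mathbb E[\Delta-B/k\mid X]$. The map $A$ and its first derivatives are bounded on $\Theta$, so Eq. (7) and $r\le1$ give $\mathbb E\|B\|^2\le K/r^2$. Jensen's inequality now yields
$$\mathbb E\|m(X)\|^2\le2\,\mathbb E\|\Delta\|^2+\frac{2\,\mathbb E\|B\|^2}{k^2}\le\frac K{(kr)^2}.\qquad\square$$

*Proof of Theorem 2.* Let $U=\Psi(\tilde W)-\Psi(\hat W)$. By Eq. (6), $\sin^2(\tilde W,e^\theta)=\|U+Z\|^2$. Since $U$ is a bounded function of $X$ and of independent randomization, $\mathbb E\langle U,Z\rangle=\mathbb E\langle U,m(X)\rangle$. Completing the square and applying Lemma 5,
$$\begin{aligned}
\mathbb E\big[\sin^2(\tilde W,e^\theta)-\sin^2(\hat W,e^\theta)\big]
&=\mathbb E\big[\|U\|^2+2\langle U,m(X)\rangle\big]\\
&=\mathbb E\|U+m(X)\|^2-\mathbb E\|m(X)\|^2\\
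&\ge-\frac K{(kr)^2}.
\end{aligned}$$
The left side is an average over $\theta\in Q$ of the difference between the two risks. Hence Eq. (3) holds at some $w'=e^\theta$ with $\theta\in Q$.

Theorem 1 holds uniformly on $\Theta$, so $\mathbb E_{w'}\sin^2(\hat W,w')\ge\tau(w')/k-Kk^{-3/2}$. Smoothness of $\tau$ gives $\tau(w')\ge\tau(w)-Kr$. Together with Eq. (3), these prove Eq. (4). $\square$

### B.1. Finite sets of alternatives

The most refined form of the local minimax bound in (Van der Vaart, 2000, Section 8.7) restricts the alternatives to $\theta^0+a/\sqrt k$, with $a$ in a finite set independent of $k$. For completeness we deduce this form as well.

Fix $h>0$ and take $r=h/\sqrt k$ with $k\ge h^2$. Let $S$ be the Euclidean projection of $\Psi(\tilde W)$ onto the convex hull of $\psi(Q)$. For $\theta\in Q$,
$$\|S-\psi(\theta)\|\le\min\big\{|\sin(\tilde W,e^\theta)|,\ Kr\big\}.$$
Thus $g(\theta)=\mathbb E_{e^\theta}\|S-\psi(\theta)\|^2$ is at most the risk of $\tilde W$ at $e^\theta$. The proof above, with $S$ in place of $\Psi(\tilde W)$, gives
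$$k\max_Q g\ge\tau(w)-K\big(h^{-2}+(h+1)/\sqrt k\big).$$

By Eq. (8) and $\mathbb E_{e^\theta}\|kM(F-p)\|\le K\sqrt k$, we have $\|\nabla g\|\le K(r^2\sqrt k+r)$ on $Q$. So $a\mapsto kg(\theta^0+a/\sqrt k)$ is Lipschitz on $[-h,h]^n$ with constant $K(h^2+h)$, whatever $k$ and $\tilde W$ may be.

Given $\varepsilon>0$, choose $h$ large and then a sufficiently fine finite grid $H\subset[-h,h]^n$. Writing $w_a=\exp(\theta^0+a/\sqrt k)$, every sequence of estimators then satisfies
$$\liminf_{k\to\infty}\ \max_{a\in H}\ k\,\mathbb E_{w_a}\sin^2(\tilde W,w_a)\ \ge\ \tau(w)-\varepsilon.$$
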